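\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem*{definition}{Definition}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb E}
\newcommand{\bx}{\boldsymbol x}
\newcommand{\bX}{\boldsymbol X}
\newcommand{\bY}{\boldsymbol Y}
\newcommand{\RA}{R_{\mathrm{AND}}}

\begin{document}
\title{The Exact Cost of Nonadaptive Clustering by Queries\\ with Many Clusters}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A hidden partition of $n$ elements into $k$ equally likely clusters is to be recovered, up to a fraction $\delta$ of errors, from one batch of small queries. For a noisy oracle, Mazumdar and Pal gave schemes with $O(nk^2\log\frac k\delta)$ same-cluster queries and $O(nk\log\frac k\delta)$ AND queries. We find the optimal number of queries for large $k$, over all query designs and all decoders. Without noise, the answer for partition queries of any fixed size $\Delta$ is $(c_\Delta(\delta)+o(1))nk$, where $c_\Delta$ is given by an explicit variational formula. The optimal design has a phase transition: uniformly random pairs are optimal if and only if $\delta\le0.2542\ldots$. With noise, we find the leading constant for both same-cluster and AND queries at every polynomially small error $\delta=k^{-\alpha}$, and attain it in polynomial time. At fixed $\delta$, AND queries save a factor of at most $2$ without noise and a factor $\Theta(\log k)$ with noise. For small noise and large $\alpha$ they are worse than same-cluster queries.
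\end{abstract}

\section{Introduction}
Each of $n$ elements carries one of $k$ hidden labels, and we want to group the elements by label. A crowd worker can look at a few elements and say which of them belong together. Since workers respond slowly, all questions are posted at once. How many questions are needed if a fraction $\delta$ of the elements may be misplaced, and which questions should they be?

Mazumdar and Pal \cite{MP} treat this as source coding with a local encoder, and compare two pairwise queries. The same-cluster query asks whether two labels agree. The AND query asks for the common label, if there is one. For balanced clusters and constant noise they show that $O(nk^2\log\frac k\delta)$ queries of the first kind suffice, as do $O(nk\log\frac k\delta)$ of the second \cite[Theorems 9 and 10]{MP}. They give no lower bound in this setting, so neither the true cost nor the true advantage of AND queries was determined. We determine both when there are many clusters.

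Most other work on this model concerns exact recovery. Mazumdar and Saha \cite{MS} showed that $O(nk\log n)$ noisy nonadaptive queries suffice for balanced clusters. Efficient adaptive algorithms with this leading order appear in \cite{PZ,XH}. Noiseless recovery in one or a few rounds is studied in \cite{BLMS,CDS}, and queries on triples in \cite{VH}. For uniformly sampled pairs, sharp error exponents are known from the stochastic block model \cite{YP,GMZZ}. Those results do not optimize over the query graph, and they require the signal per element to be large compared with $\log k$.

The noiseless problem turns out to be a question of network design: with a given number of edges, make the giant component after percolation as large as possible. Britton and Trapman \cite{BT} studied this within two families of random graphs without degree correlations. In their Poissonian family the optimum is an Erd\H{o}s--R\'enyi graph together with isolated vertices. Numerical optimization over block models has produced core--periphery and bipartite structures \cite{PSP,MBP}. Our bound holds for all graphs, and we locate exactly the point at which the Erd\H{o}s--R\'enyi graph stops being optimal.

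Several tools are borrowed. Bounding recovery by percolation is the idea of \cite{AB,PW}, although we need a different argument because every negative answer carries information. The random marks in Lemma~\ref{lem:perc} are the ghost field of percolation theory \cite{AiB}. Our noisy scheme grows a solved core and then refines it, as in \cite{CKST}. It uses the leave-one-out device of \cite{GMZZ} and Gallager's form of the union bound \cite{G}.

\section{Problem Setup and Information Theoretic View}
The labels $\bX=(X_1,\dots,X_n)$ are independent and uniform on $\{0,\dots,k-1\}$. A \emph{partition query} names at most $\Delta$ elements and returns which of them have equal labels. For $\Delta=2$ this is the same-cluster query. Any query on $\Delta$ elements that does not depend on the names of the labels is a function of the partition query, so our lower bound covers it too. The \emph{AND query} on $u,v$ returns $X_u$ if $X_u=X_v$, and returns $0$ otherwise.

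For pairwise queries we use the noise model of \cite{MP}. Each answer is wrong independently with probability $q$, a wrong answer is uniform among the alternatives, and no query may be repeated.

A scheme chooses at most $m$ queries in advance, receives the answers $\bY$, and outputs $\hat{\bX}\in\{0,\dots,k-1\}^n$. For AND queries, its \emph{error} is the expected fraction of wrong labels. For partition queries, the fraction is first minimized over renamings of the output labels. Schemes may be randomized. In lower bounds we fix the best value of the random choices, and so assume that the scheme is deterministic.

\paragraph{Information theoretic view}
The answers are a lossy description of $\bX$ of rate $m/n$. We therefore seek a rate-distortion function for a restricted class of encoders.

\begin{definition}
$R_\Delta(k,\delta,q)$ is the infimum of $\limsup_{n\to\infty}m/n$ over sequences of partition-query schemes with error at most $\delta+o(1)$. For AND queries, $\RA(k,\delta,q)$ is defined in the same way.
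\end{definition}

Thus $n\to\infty$ first. Asymptotic statements about $R_\Delta$ and $\RA$ refer to $k\to\infty$.

\paragraph{Contributions}
\noindent 1. Noiseless queries (Sec.~\ref{sec:clean}). We find $\lim_k R_\Delta/k$ for every $\Delta$ and $\delta$, the range of $\delta$ in which random pairs are optimal, and $\lim_k\RA/k$.

\noindent 2. Noisy queries (Sec.~\ref{sec:noisy}). We find the leading term of $R_2$ for fixed and for polynomially small $\delta$. It is smaller than the bound of \cite{MP} by a factor of order $k$. For $\RA$ we find the leading term at polynomially small $\delta$ and the order at fixed $\delta$.

\section{Main results and techniques}
\subsection{Noiseless queries and approximate recovery}\label{sec:clean}
Write $L(x)=\ln\frac1{1-x}$. For $\bx\in(0,1)^\Delta$ put
\[
F_\tau(\bx)=\sum_{i\ne j}\frac{(x_i-\tau)x_j}{L(x_i)},\qquad
M_\Delta(\tau)=\sup_{\bx}F_\tau(\bx),\qquad
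c_\Delta(\delta)=\max_{0\le\tau\le1-\delta}\frac{1-\delta-\tau}{M_\Delta(\tau)},
\]
where the sum is over ordered pairs. On $[0,1)$ we have $0<M_\Delta\le\Delta^2$. As a supremum of decreasing affine functions, $M_\Delta$ is continuous there, so the maximum exists.

\begin{theorem}\label{thm:main}
For fixed $\Delta\ge2$ and $\delta\in(0,1)$,
\[
c_\Delta(\delta)-O\Big(\frac{\ln\ln k}{\ln k}\Big)\le\frac{R_\Delta(k,\delta,0)}k\le\Big(1-\frac1k\Big)^{2-\Delta}c_\Delta(\delta).
\]
\end{theorem}

\subsubsection{Lower bound (converse)}
We first remove the minimization over renamings. This step also holds with noise.

\begin{lemma}\label{lem:align}
Let $W$ be a list of $\lceil\sqrt n\rceil$ independent uniform elements. For a scheme with error at most $\delta+o(1)$ there is a renaming $\bar{\bX}$ of $\hat{\bX}$, determined by $(\bY,W,\bX_W)$, such that $\frac1n\sum_v\Pr(\bar X_v\ne X_v)\le\delta+o(1)$.
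\end{lemma}
\begin{proof}
Choose the renaming with the fewest errors on $W$. By Hoeffding's inequality, with high probability each of the $k!$ renamings has error fractions on $W$ and on $[n]$ that differ by $o(1)$.
\end{proof}

Let $G$ be the graph that joins two elements when some query contains both, and let $d_v$ be the degree of $v$. Let $C_v$ be the component of $v$ in the subgraph of edges whose ends have equal labels. Fix $\eta\in(0,1]$ and define
\[
w(C)=\frac1{k-1}\sum_{u\in C}d_u,\qquad x_v=1-\E\,e^{-\eta w(C_v)}\in[0,1).
\]
The next lemma shows that the negative answers cannot identify the label of a component of small total degree.

\begin{lemma}\label{lem:guess}
$\Pr(\bar X_v=X_v)\le x_v+k^{-\eta}+o(1)$ as $n\to\infty$, uniformly in $v$.
\end{lemma}
\begin{proof}
Fix a connected set $C\ni v$ with outer vertex boundary $\partial C$, and a value of $W$ disjoint from $C$. On the event $C_v=C$, all edges inside $C$ join equal labels and all edges leaving $C$ join unequal ones. So on this event $\bar X_v$ equals a function $\chi$ of the labels outside $C$. If the guess is also right, every element of $C$ has label $\chi$. Hence
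\[
\Pr(C_v=C,\ \bar X_v=X_v)\le k^{-|C|},\qquad\text{while}\qquad \Pr(C_v=C)=k^{1-|C|}(1-1/k)^{|\partial C|}.
\]
The ratio is at most $e^{w(C)}/k$. A connected set with $w(C)\le\ln k$ has at most $k\ln k$ elements, so it meets $W$ with probability $o(1)$. Therefore
\[
\Pr(\bar X_v=X_v)\le\E\min\{1,e^{w(C_v)}/k\}+o(1).
\]
It remains to see that $\min\{1,e^w/k\}+e^{-\eta w}\le1+k^{-\eta}$. This is clear for $w\ge\ln k$. On $[0,\ln k]$ the left side is convex, and the inequality holds at both endpoints.
\end{proof}

\begin{lemma}\label{lem:perc}
For every graph $G$ and every $v$, $\ (k-1)L(x_v)\le\sum_{u\sim v}(x_u+\eta)$.
\end{lemma}
\begin{proof}
Mark each $u$ independently with probability $1-e^{-\eta d_u/(k-1)}$. Then $x_v$ is the probability that $C_v$ contains a mark. Condition on $X_v$, and call another vertex open if it has the same label. Vertices are open independently with probability $1/k$.

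For $u\sim v$, let $A_u$ be the event that $G-v$ contains a path of open vertices from $u$ to a mark, possibly of length zero. Since $u$ itself must be open, $\Pr(A_u)\le x_u/k$. The events $A_u$ are increasing in the sets of open and marked vertices, so their complements are positively correlated by Harris's inequality \cite{H}. Thus
\[
1-x_v\ge e^{-\eta d_v/(k-1)}\prod_{u\sim v}(1-x_u/k).
\]
Take logarithms and use $-\ln(1-x/k)\le x/(k-1)$.
\end{proof}

\begin{proof}[Proof of the lower bound in Theorem~\ref{thm:main}]
We may enlarge every query to exactly $\Delta$ elements. Let $\tau$ attain $c_\Delta(\delta)$. Put $\psi(x)=(x-\tau)/L(x)$ for $x>\tau$ and $\psi(x)=0$ otherwise, so that $0\le\psi\le1$.

For any $\bx\in[0,1)^\Delta$ we have $\sum_{i\ne j}\psi(x_i)x_j\le M_\Delta(\tau)$. Indeed, raising each coordinate that is at most $\tau$ to a value in $(\tau,1)$ does not decrease the sum, and turns it into $F_\tau$.

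Now multiply the inequality of Lemma~\ref{lem:perc} by $\psi(x_v)$ and sum over $v$. Every edge lies in a query, so
\[
(k-1)\sum_v(x_v-\tau)\le\sum_{uv\in E(G)}\big[\psi(x_u)x_v+\psi(x_v)x_u+2\eta\big]\le m\big(M_\Delta(\tau)+\Delta^2\eta\big).
\]
By Lemmas~\ref{lem:align} and \ref{lem:guess}, the average of the $x_v$ is at least $1-\delta-k^{-\eta}-o(1)$. Hence, for every $k$,
\[
R_\Delta(k,\delta,0)\ge(k-1)\,\frac{1-\delta-\tau-k^{-\eta}}{M_\Delta(\tau)+\Delta^2\eta}.
\]
Take $\eta=\ln\ln k/\ln k$.
\end{proof}

\subsubsection{Querying scheme}
We use the following known result.

\begin{lemma}[{\cite[Theorems 3.1, 3.6 and 6.1]{BJR}}]\label{lem:bjr}
Consider a random graph on $n'$ vertices of finitely many types, with limiting proportions $\mu_i>0$. Edges are independent and have probability $(K_{ij}+o(1))/n'$ between types $i$ and $j$, where all $K_{ij}>0$. Suppose that numbers $x_i\in[0,1)$ satisfy $L(x_i)\le\sum_jK_{ij}\mu_jx_j$. Then with high probability the largest component has at least $(\sum_i\mu_ix_i-o(1))n'$ vertices, and all others have $o(n')$.
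\end{lemma}
In \cite{BJR} the size is expressed through the largest fixed point of the monotone map $x_i\mapsto1-\exp(-\sum_jK_{ij}\mu_jx_j)$. Iterating the map shows that this fixed point dominates any vector as in the lemma.

Given $\bx\in(0,1)^\Delta$, put $\nu_i=\sum_{j\ne i}x_j/L(x_i)$ and $N=\sum_i\nu_i$, so that $F_\tau=F_0-\tau N$. The \emph{$\bx$-design} on a set of $n_0$ elements splits it into $\Delta$ groups with proportions $\nu_i/N$. It asks a Poisson number of queries, with mean $(1-1/k)^{2-\Delta}kn_0/N$. Each query consists of one uniform element from each group, and duplicates are dropped.

\begin{proof}[Proof of the upper bound in Theorem~\ref{thm:main}]
Let $\mathcal K$ be the convex hull of $(0,0)$ and the points $(1/N(\bx),F_0(\bx)/N(\bx))$. The function $\Phi(c)=\sup\{\theta:(c',\theta)\in\mathcal K,\ c'\le c\}$ is concave and nondecreasing, with $\Phi(0)=0$. Fix $c>c_\Delta(\delta)$ and a supporting line $c'\mapsto\tau+\sigma c'$ of $\Phi$ at $c$. Then $\tau,\sigma\ge0$, and $F_\tau(\bx)\le\sigma$ for all $\bx$. If $\tau\le1-\delta$, this gives $\Phi(c)\ge\tau+cM_\Delta(\tau)>1-\delta$. Otherwise $\Phi(c)\ge\tau>1-\delta$.

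So some finite convex combination of the generating points equals $(c',\theta)$ with $c'\le c$ and $\theta>1-\delta$. Divide the elements according to its weights. Use the corresponding design on each part, and none on the part belonging to $(0,0)$. In addition, query every pair independently with probability $\epsilon k/n$. With high probability there are at most $((1-1/k)^{2-\Delta}c+\epsilon)nk$ queries; otherwise we ask nothing. The decoder outputs the $k$ largest of the components $C_v$ as clusters, and places the other elements arbitrarily.

Condition on the labels. With high probability each label occupies a fraction $1/k+o(1)$ of each group. Fix a label $b$, and keep only the queries containing exactly two elements with label $b$. By Poisson splitting, they form a graph with independent edges on that cluster. In an $\bx$-design, a vertex of group $i$ has on average $1/\nu_i+o(1)$ neighbors in each other group, and $\sum_{j\ne i}x_j/\nu_i=L(x_i)$. The additional pairs make all $K_{ij}$ positive.

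Lemma~\ref{lem:bjr} now applies, with the value $0$ on the part that has no design. It gives a component containing a fraction $\theta-o(1)$ of the cluster. The decoder can use this component as follows: it replaces each $C_v$ by the component formed by those answer blocks that have exactly two elements. These are precisely the graphs just analyzed, so the $k$ largest components are one from each cluster. The error is at most $1-\theta+o(1)$. Let $\epsilon\to0$ and $c\downarrow c_\Delta(\delta)$.
\end{proof}

\subsubsection{When random queries are optimal}
Let $\phi(\delta)=(1-\delta)(1-3\delta)-2\delta^2\ln\frac1\delta$. This function decreases from $1$ on $(0,\frac13]$ and is negative on $[\frac13,1)$. Its unique root in $(0,1)$ is $\delta^*=0.254214\ldots$.

\begin{theorem}\label{thm:phase}
For all $\Delta\ge2$ and $\delta\in(0,1)$,
\begin{equation}\label{eq:unif}
c_\Delta(\delta)\le\frac{\ln(1/\delta)}{\Delta(\Delta-1)(1-\delta)}.
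\end{equation}
Equality holds for every $\Delta$ when $\delta\le\delta^*$. For $\Delta=2$ the inequality is strict when $\delta>\delta^*$.
\end{theorem}
The proof is in Section~\ref{sec:phase}.

\begin{remark}
For $\Delta=2$, the right side of \eqref{eq:unif} is exactly the limiting cost $m/(nk)$ of uniformly random pairs. They attain it by Lemma~\ref{lem:bjr} with one type. Conversely, write $\bar x$ and $\bar d$ for the averages of $x_v$ and $d_v$. Summing Lemma~\ref{lem:perc} and using the convexity of $L$ gives
\[
(k-1)L(\bar x)\le\bar d(\bar x+\eta)+\tfrac1n\textstyle\sum_v|d_v-\bar d|.
\]
So no decoder does better on any graph for which the last term is $o(k)$. For $\delta>\delta^*$ the degrees must therefore be unequal. For example, at $\delta=\frac12$ random pairs cost $\ln2\approx0.693$. The design $\bx=(0.46,0.96)$, a bipartite graph with $8.4\%$ of the elements on one side, costs $0.588$.
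\end{remark}

\subsubsection{AND queries}
\begin{theorem}\label{thm:and}
For fixed $\delta\in(0,1)$, $\ \RA(k,\delta,0)\sim\frac k2\ln\frac1\delta$.
\end{theorem}
\begin{proof}
Use a $d$-regular graph. Label $v$ by any nonzero answer at $v$, and by $0$ if there is none. The error is at most $(1-1/k)^d$.

Conversely, on the event $C_v=\{v\}$ all answers are determined by the other labels, so $\Pr(C_v=\{v\},\hat X_v=X_v)\le1/k$. The event has probability $(1-1/k)^{d_v}$. By convexity, the error is at least $(1-1/k)^{2m/n}-1/k$.
\end{proof}

\subsection{Noisy queries and approximate recovery}\label{sec:noisy}
For $0<q<\frac12$ and $\alpha>0$, put $\lambda=\ln\frac{1-q}q$, $D=(1-2q)\lambda$, and
\[
J(s)=1-q^s(1-q)^{1-s}-q^{1-s}(1-q)^s,\qquad t(\alpha)=\min_{0<s\le1/2}\frac{s+(1-s)\alpha}{J(s)}.
\]
The function $J$ is strictly concave and satisfies $J(s)=J(1-s)$, $J(0)=0$ and $J'(0)=D$.

\begin{theorem}\label{thm:noisy}
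Fix $q\in(0,\frac12)$, $\delta\in(0,1)$ and $\alpha>0$. Then
\[
R_2(k,\delta,q)\sim\frac{1-\delta}D\,k\ln k,\qquad R_2(k,k^{-\alpha},q)\sim\max\Big\{\frac1D,\frac{t(\alpha)}2\Big\}k\ln k.
\]
\end{theorem}

\begin{theorem}\label{thm:noisyand}
Fix $q\in(0,1)$, $\delta\in(0,1)$ and $\alpha>0$. Then
\[
\RA(k,\delta,q)=\Theta(k),\qquad\RA(k,k^{-\alpha},q)\sim\frac\alpha{2(1-q)}\,k\ln k.
\]
\end{theorem}
Both theorems are proved in Section~\ref{sec:noisyproof}, with schemes that run in polynomial time. Since $t(\alpha)\to1/D$ as $\alpha\to0$, same-cluster queries reach some polynomially small error at no greater leading cost than any vanishing error.

\paragraph{How much AND queries save}
Letting $x_2\to1$ with $x_1=1-\delta$ shows that $c_2(\delta)\le\ln\frac1\delta$. So without noise, and for large $k$, AND queries save a factor of at most $2$. For $\delta\le\delta^*$ the factor is exactly $1/(1-\delta)$. With noise the factor is $\Theta(\log k)$ at fixed $\delta$, and constant at $\delta=k^{-\alpha}$. If $2J(\frac12)>1-q$, which holds for $q\le0.07$, same-cluster queries are strictly cheaper for large $\alpha$.

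For $k=2$ equally likely labels and no noise, AND queries save nothing. The query graph has at least $n-m$ tree components. A tree on $j$ elements returns $j-1$ bits, so it contains a wrong label with probability at least $\frac12$. The error is thus at least $\frac12(1-m/n)$, which same-cluster queries attain \cite[Theorem 7]{MP}. This corrects the comparison drawn from Fig.~2 of \cite{MP}.

\section{Proof of Theorem~\ref{thm:phase}}\label{sec:phase}
Taking every $x_i=1-\delta$ proves \eqref{eq:unif}. Also $F_\tau(\bx)=\sum_{i<j}F_\tau(x_i,x_j)$, so $c_\Delta\ge c_2/\binom\Delta2$. It therefore suffices to decide when equality holds for $\Delta=2$.

\paragraph{An expansion around the diagonal}
We have $x/L(x)=\int_0^1(1-x)^t\,dt=1-\sum_{j\ge1}G_jx^j$, where the Gregory coefficients $G_j=\int_0^1|\binom tj|\,dt$ are positive and decreasing, and $G_1=\frac12$. Hence, for $\tau\in[0,1]$,
\[
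g_\tau(x):=\frac{x-\tau}{xL(x)}=-\frac\tau{x^2}+\frac{1+\tau/2}x-\sum_{j\ge0}b_jx^j,\qquad b_j=G_{j+1}-\tau G_{j+2}>0,
\]
and $F_\tau(x,y)=xy\,(g_\tau(x)+g_\tau(y))$.

Put $z=\sqrt{xy}$ and $\kappa=\frac{x+y}{2z}-1\ge0$. Then $\frac12(x^j+y^j)=z^jT_{|j|}(1+\kappa)$, where $T_j$ is the Chebyshev polynomial. The polynomial
\[
T_j(1+\kappa)=1+j^2\kappa+\tfrac16j^2(j^2-1)\kappa^2+\cdots
\]
has degree $j$ and nonnegative coefficients. Dropping the powers $\kappa^3$ and higher gives
\begin{equation}\label{eq:exp}
\tfrac12F_\tau(x,y)\le f_\tau(z)+\kappa P_\tau(z)-\tfrac12\kappa^2Q_\tau(z),
\end{equation}
and the two sides differ by $O(\kappa^3)$ as $\kappa\to0$. Here, with $\vartheta=z\frac d{dz}$,
\begin{align*}
f_\tau&=z^2g_\tau=-\tau+(1+\tfrac\tau2)z-\textstyle\sum_jb_jz^{j+2},\\
P_\tau&=z^2\vartheta^2g_\tau=-4\tau+(1+\tfrac\tau2)z-\textstyle\sum_jj^2b_jz^{j+2},\\
Q_\tau&=\tfrac13z^2(\vartheta^2-\vartheta^4)g_\tau=4\tau+\tfrac13\textstyle\sum_jj^2(j^2-1)b_jz^{j+2}.
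\end{align*}
The series show that $f_\tau$ and $P_\tau$ are concave, and that $-f_\tau''$ and $Q_\tau$ are positive and increasing on $(0,1)$.

Let $\varrho=z/((1-z)L(z))>1$. Differentiating the closed form of $g_\tau$ gives
\[
f_\tau'(z)=\frac{2z-\tau-\varrho(z-\tau)}{L(z)},\qquad
P_\tau(z)=\frac z{L(z)}\Big[(z-\tau)\Big(2\varrho^2-\frac\varrho{1-z}\Big)-\tau(2\varrho+1)\Big].
\]
Consequently
\begin{equation}\label{eq:crit}
f_\tau'(z)=0\iff\tau=z\,\frac{\varrho-2}{\varrho-1},\qquad\text{and in that case}\quad P_\tau(z)=-\frac{\varrho^2}{\varrho-1}\,\phi(1-z).
\end{equation}

\paragraph{Equality forces $\delta\le\delta^*$}
Suppose equality holds in \eqref{eq:unif}. Let $z=1-\delta$, and let $\tau$ attain $c_2(\delta)$. Then $M_2(\tau)=F_\tau(z,z)$, so $(z,z)$ maximizes $F_\tau$. Thus $f'_\tau(z)=0$ and $P_\tau(z)\le0$. By \eqref{eq:crit}, $\phi(\delta)\ge0$.

\paragraph{The critical value of $\tau$}
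Let $z^*=1-\delta^*\approx0.745786$, and let $\tau^*\approx0.092756$ be the value that \eqref{eq:crit} assigns to it. In this step $\tau=\tau^*$ and we omit the subscript. We have $f'(z^*)=P(z^*)=0$. We claim that
\begin{equation}\label{eq:claim}
\tfrac12F_{\tau^*}(x,y)\le f(z^*)\qquad\text{whenever }z\le z^*.
\end{equation}
The right side of \eqref{eq:exp} is at most $f+\max(P,0)^2/(2Q)$. So it is enough to show that $U\le\sqrt{2Q\Gamma}$ on $[0,z^*]$, where
\[
U(z)=\frac{P(z)}{z^*-z},\qquad\Gamma(z)=\frac{f(z^*)-f(z)}{(z^*-z)^2}=-\int_0^1(1-t)f''\big(z^*+t(z-z^*)\big)\,dt,
\]
and $U(z^*)=-P'(z^*)$.

The function $U$ is increasing because $P$ is concave. The functions $Q$ and $\Gamma$ are positive and increasing. It therefore suffices to divide $[0,z^*]$ into intervals and compare $U$ at each right endpoint with $\sqrt{2Q\Gamma}$ at the left endpoint. The closed forms give $f(z^*)\approx0.355599$ and the following values.
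\[
\begin{array}{c|cccccccccc}
z&0&0.50&0.57&0.61&0.64&0.66&0.68&0.70&0.72&z^*\\\hline
Q\approx&0.371&0.500&0.751&1.084&1.530&1.988&2.646&3.608&5.036&\\
\Gamma\approx&0.806&1.024&1.077&1.113&1.142&1.164&1.187&1.213&1.240&\\
\sqrt{2Q\Gamma}\ge&0.77&1.00&1.26&1.54&1.86&2.14&2.49&2.94&3.52&\\
U\le&&0.48&0.88&1.20&1.51&1.75&2.04&2.38&2.78&3.43
\end{array}
\]
Each entry of the last row is smaller than the entry above and to its left. This proves \eqref{eq:claim}. Moreover $P'(z^*)\approx-3.417$, so concavity gives $P\le0$ on $[z^*,1)$.

\paragraph{Larger values of $\tau$}
At $\tau=1$ we have $P_1\le-4+\frac32<0$. Also $f_1(z)=-(1-z)\cdot z/L(z)$ has positive derivative, because $z/L(z)$ is positive and decreasing. So \eqref{eq:exp} gives $\frac12F_1(x,y)\le f_1(z^*)$ for $z\le z^*$.

The quantities $F_\tau$, $f_\tau$ and $P_\tau$ are affine in $\tau$. Interpolating between $\tau^*$ and $1$, we get for every $\tau\in[\tau^*,1]$
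\[
\tfrac12F_\tau(x,y)\le f_\tau(z^*)\quad\text{if }z\le z^*,\qquad\qquad P_\tau(z)\le0\quad\text{if }z\ge z^*.
\]
In the second case \eqref{eq:exp} gives $\frac12F_\tau(x,y)\le f_\tau(z)$. Hence $M_2(\tau)=2\sup_zf_\tau(z)$.

Finally, let $\delta\le\delta^*$ and $z_0=1-\delta\ge z^*$. Since $f'_{\tau^*}(z_0)\le0<f_1'(z_0)$, some $\tau\in[\tau^*,1)$ has $f'_\tau(z_0)=0$. By concavity, $M_2(\tau)=2z_0(z_0-\tau)/L(z_0)$. This is positive, so $\tau<z_0$ and $c_2(\delta)\ge L(z_0)/(2z_0)$, as required.\hfill$\square$

\section{Proofs of Theorems~\ref{thm:noisy} and \ref{thm:noisyand}}\label{sec:noisyproof}
\subsection{Lower bounds (converse)}
\paragraph{Same-cluster queries, total information}
Let $h$ be the binary entropy in nats. By concavity,
\[
I(\bX;\bY)\le m\big[h\big(q+\tfrac{1-2q}k\big)-h(q)\big]\le mD/k.
\]
The vector $\bar{\bX}$ of Lemma~\ref{lem:align} is determined by $\bY$ and a permutation of the labels. Fano's inequality and the independence of the labels give
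\[
I(\bX;\bY)+\ln k!\ge\sum_vI(X_v;\bar X_v)\ge n\big[(1-\delta-o(1))\ln k-\ln2\big].
\]
So $R_2(k,\delta,q)\ge k((1-\delta)\ln k-\ln2)/D$ for all $k$ and $\delta$.

\paragraph{Same-cluster queries, a single element}
Suppose $m\le rnk\ln k$ with $2r<t^*:=t(\alpha)$. Choose $2r<t_1<t_2<t^*$. At least a fraction $1-2r/t_1$ of the elements have degree at most $t_1k\ln k$. Let $v$ be one of them, and reveal all other labels. Since $\Pr(v\in W)=o(1)$, it suffices to show that the best guess of $X_v$ fails with probability at least $k^{-\alpha'-o(1)}$, for some $\alpha'<\alpha$.

The relevant data are the pairs $(X_u,Y_{uv})$ for $u\sim v$, which are i.i.d.\ given $X_v$. More pairs can only help. We may thus replace their number by a Poisson variable with mean $t_2k\ln k$, at an additive cost of $e^{-\Omega(k)}$.

Let $S_a$ be the number of yes answers minus the number of no answers from neighbors with label $a$. The posterior probability of $a$ is proportional to $e^{\lambda S_a}$. Given $X_v=b$, the scores are independent compound Poisson variables with
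\[
\E e^{-s\lambda S_b}=\E e^{s\lambda S_a}=k^{-t_2J(s)}\qquad(a\ne b).
\]
Let $s$ attain $t(\alpha)$, and put $\beta=t_2J'(s)\ln k$. Cram\'er's theorem, with tilts $s$ and $1-s$ respectively, gives
\[
\Pr(\lambda S_b<\beta)=k^{-t_2E_1+o(1)},\qquad\Pr(\lambda S_a>\beta)=k^{-t_2E_2+o(1)},
\]
where $E_1=J(s)-sJ'(s)>0$ and $E_2=J(s)+(1-s)J'(s)$. There are $k-1$ independent competitors. So the best guess fails with probability at least $k^{-\alpha'-o(1)}$, where $\alpha'=t_2E_1+\max(t_2E_2-1,0)$.

This expression is strictly increasing in $t_2$, so it remains to check that it equals $\alpha$ at $t^*$. On $(0,\frac12]$ the function $\sigma\mapsto t^*J(\sigma)-\sigma-(1-\sigma)\alpha$ has its maximum value $0$ at $s$. If $s<\frac12$, then $t^*J'(s)=1-\alpha$, which gives $t^*E_1=\alpha$ and $t^*E_2=1$. If $s=\frac12$, then $J'(s)=0$ and $\alpha\ge1$, and $t^*E_1=t^*E_2=\frac{1+\alpha}2$. In both cases the value is $\alpha$.

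\paragraph{AND queries}
A decoder can simulate noise, so Theorem~\ref{thm:and} gives the bound $\Omega(k)$.

For the sharp bound, view the noise as replacing each answer by a uniform symbol with probability $qk/(k-1)\ge q$. Reveal which answers were replaced, and all labels except $X_v$. The posterior is then uniform on the labels consistent with the intact answers. Suppose $X_v\ne0$ and no intact query joins $v$ to an element with the same label. Then both $X_v$ and $0$ are consistent. By convexity, the error is at least $\frac14(1-\frac{1-q}k)^{2m/n}$. For error $k^{-\alpha}$ this gives the stated bound.

\subsection{Querying scheme}
Split the elements into layers $V_0,V_1,\dots$ of size $B=\lfloor n^{1/3}\rfloor$. Query all pairs in $V_0$, and query each pair from consecutive layers independently with probability $d/B$. With high probability this makes $(d+o(1))n$ queries; otherwise we ask nothing. The first layer, the last layer and the leftover elements contribute $o(1)$ to the error. Below, $\gamma\in(0,\frac12)$ is a small constant, $k$ is large in terms of all constants, and $n\to\infty$.

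\paragraph{The first layer}
For same-cluster queries we use the test of \cite[Algorithm 1]{MP}. Given $X_u$ and $X_v$, the events $Y_{uw}\ne Y_{vw}$ are independent over $w\in V_0\setminus\{u,v\}$. Their probability is $2q(1-q)$ if $X_u=X_v$, and is larger by $2(1-2q)^2/k$ otherwise. For AND queries, an answer at $u$ equals a given $a\ne0$ with probability $q/(k-1)$ if $X_u\ne a$, and with a strictly larger probability if $X_u=a$.

In both cases Hoeffding's inequality shows that $V_0$ is recovered exactly with high probability. In the analysis we name its clusters by their true labels.

\paragraph{The first pass}
We estimate the layers in order. Each $v\in V_i$ receives a provisional label $\tilde X_v$, possibly blank, from its queries to $V_{i-1}$ and the provisional labels there. The rules are given below.

Call the estimate of a layer \emph{good} if, for each label $a$, it assigns $a$ correctly to at least $(1-\gamma)B/k$ elements, wrongly to at most $\gamma B/k$, and to at most $2B/k$ in all. For AND queries, this condition and the next are required only for $a\ne0$. We will check that a good estimate of $V_{i-1}$ implies
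\begin{equation}\label{eq:step}
\Pr(\tilde X_v=a\mid X_v=a)\ge1-\frac\gamma2,\qquad\Pr(\tilde X_v=a\mid X_v=b)\le\frac\gamma{2k}\quad(b\ne a).
\end{equation}
Given the earlier layers, the pairs $(X_v,\tilde X_v)$ for $v\in V_i$ are i.i.d. So by \eqref{eq:step}, with probability $1-e^{-\Omega(B)}$ the estimate of $V_i$ is good, and stays good if any one element is deleted. By a union bound this holds for all layers with high probability.

\paragraph{The second pass}
To label $v\in V_i$, repeat the first pass on $V_{i+1}$ using only $V_i\setminus\{v\}$. Then decide $v$ from its queries to both $V_{i-1}$ and $V_{i+1}$.

The two estimates used here are good with probability $1-o(1)$, uniformly in $v$. Together with the true labels of those layers, they are independent of $X_v$, of the choice of queries at $v$, and of the noise on those queries. We condition on them. Thus the first pass uses each query at one of its ends, while the second uses it at both.

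\paragraph{Same-cluster queries}
Let $d=rk\ln k$ with $r>1/D$. Let $S_a$ be the number of yes answers minus the number of no answers from the neighbors of $v$, in one good layer, that have provisional label $a$. Given $X_v=b$, these scores are independent.

Let $s\in[0,1]$ and $a\ne b$. In each of $\E e^{-s\lambda S_b}$ and $\E e^{s\lambda S_a}$, a correctly assigned element contributes a factor $1-\frac dBJ(s)$. A wrongly assigned one contributes at most $1+\frac dBe^\lambda$. Therefore
\begin{equation}\label{eq:mgf}
\E e^{-s\lambda S_b},\ \E e^{s\lambda S_a}\le k^{-rJ_\gamma(s)},\qquad J_\gamma:=(1-\gamma)J-\gamma e^\lambda.
\end{equation}

In the first pass, assign $a$ if it is the only label with $\lambda S_a\ge\ln k$. Since $r>1/J'(0)$, there is an $s$ with $rJ_\gamma(s)>s$ for all small $\gamma$. Apply Markov's inequality to \eqref{eq:mgf} at $s$ and at $1-s$. The true label misses the threshold with probability at most $k^{s-rJ_\gamma(s)}=o(1)$. A given false label reaches it with probability at most $k^{-1+s-rJ_\gamma(s)}=o(1/k)$. This proves \eqref{eq:step}.

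The first pass alone has error at most $\gamma+o(1)$. Running it on $(1-\delta+\gamma)n$ of the elements, with $\gamma<\delta$, proves the first part of Theorem~\ref{thm:noisy}.

For the second part, assume also that $2r>t(\alpha)$. In the second pass, add the scores from the two layers and choose the largest. Now \eqref{eq:mgf} holds with $2r$ in place of $r$. Let $s$ attain $t(\alpha)$, and put $\rho=s/(1-s)\le1$. Condition on $S_b$ and use $\min(1,p)\le p^\rho$ to get
\[
\Pr\Big(\max_{a\ne b}S_a\ge S_b\Big)\le\Big(\sum_{a\ne b}\E e^{(1-s)\lambda S_a}\Big)^{\rho}\,\E e^{-s\lambda S_b}\le k^{(s-2rJ_\gamma(s))/(1-s)}.
\]
For small $\gamma$ this is less than $k^{-\alpha}$, which completes the proof of Theorem~\ref{thm:noisy}.

\paragraph{AND queries}
Suppose $\ell\in\{1,2\}$ good layers are used. For $a\ne0$, let $S_a$ count the neighbors of $v$ that have provisional label $a$ and whose query with $v$ returned $a$. Fix an integer $j$. In both passes, output the least $a$ with $S_a\ge j$, and output $0$ if there is none.

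Each $S_a$ is a sum of independent indicators, and a correct answer at $v$ is always $0$ or $X_v$. Hence
\begin{align*}
\Pr(S_a\ge j)&\le(\E S_a)^j\le\Big(\frac{4d}{k(k-1)}\Big)^j&&\text{if }a\ne X_v,\\
\Pr(S_a<j)&\le\gamma^{-j}\,\E\gamma^{S_a}\le\gamma^{-j}e^{-(1-\gamma)^2(1-q)\ell d/k}&&\text{if }a=X_v.
\end{align*}
Take $j=\lceil\alpha\rceil+2$ and $d=rk\ln k$ with $2r(1-q)>\alpha$. With $\ell=1$ these bounds give \eqref{eq:step}. With $\ell=2$ and small $\gamma$ they give error $o(k^{-\alpha})$.

For fixed $\delta$, connect every layer directly to $V_0$ instead of to the preceding layer, and use one pass with $j=2$ and $d=Ck$. The same bounds give error at most $\gamma^{-2}e^{-(1-\gamma)^2(1-q)C}+O(1/k)$. This is below $\delta$ for a large constant $C$, which completes the proof of Theorem~\ref{thm:noisyand}.\hfill$\square$

\begin{thebibliography}{99}
\bibitem{AB} E.~Abbe and E.~Boix-Adser\`a. An information-percolation bound for spin synchronization on general graphs. \emph{Ann. Appl. Probab.}, 2020.
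\bibitem{AiB} M.~Aizenman and D.~J. Barsky. Sharpness of the phase transition in percolation models. \emph{Comm. Math. Phys.}, 1987.
\bibitem{BLMS} H.~Black, E.~Lee, A.~Mazumdar, and B.~Saha. Clustering with non-adaptive subset queries. arXiv:2409.10908, 2024.
\bibitem{BJR} B.~Bollob\'as, S.~Janson, and O.~Riordan. The phase transition in inhomogeneous random graphs. \emph{Random Structures Algorithms}, 31:3--122, 2007.
\bibitem{BT} T.~Britton and P.~Trapman. Maximizing the size of the giant. arXiv:1010.0524, 2010.
\bibitem{CDS} D.~Chakrabarty, A.~Dudeja, and D.~Saulpic. Randomized algorithms for learning partitions with near optimal query complexity in constant rounds. arXiv:2608.02176, 2026.
\bibitem{CKST} Y.~Chen, G.~Kamath, C.~Suh, and D.~Tse. Community recovery in graphs with locality. In \emph{ICML}, 2016.
\bibitem{G} R.~G. Gallager. A simple derivation of the coding theorem and some applications. \emph{IEEE Trans. Inform. Theory}, 1965.
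\bibitem{GMZZ} C.~Gao, Z.~Ma, A.~Y. Zhang, and H.~H. Zhou. Achieving optimal misclassification proportion in stochastic block models. \emph{J. Mach. Learn. Res.}, 2017.
\bibitem{H} T.~E. Harris. A lower bound for the critical probability in a certain percolation process. \emph{Proc. Cambridge Philos. Soc.}, 1960.
\bibitem{MP} A.~Mazumdar and S.~Pal. Semisupervised clustering by queries and locally encodable source coding. arXiv:1904.00507, 2019.
\bibitem{MS} A.~Mazumdar and B.~Saha. Clustering with noisy queries. In \emph{NIPS}, 2017.
\bibitem{MBP} S.~Morel-Balbi and T.~P. Peixoto. Null models for multioptimized large-scale network structures. \emph{Phys. Rev. E}, 2020.
\bibitem{PZ} P.~Peng and J.~Zhang. Towards a query-optimal and time-efficient algorithm for clustering with a faulty oracle. arXiv:2106.10374, 2021.
\bibitem{PW} Y.~Polyanskiy and Y.~Wu. Application of the information-percolation method to reconstruction problems on graphs. \emph{Math. Stat. Learn.}, 2020.
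\bibitem{PSP} C.~Priester, S.~Schmitt, and T.~P. Peixoto. Limits and trade-offs of topological network robustness. \emph{PLoS ONE}, 2014. arXiv:1910.00818.
\bibitem{VH} R.~K. Vinayak and B.~Hassibi. Crowdsourced clustering: Querying edges vs triangles. In \emph{NIPS}, 2016.
\bibitem{XH} J.~Xia and Z.~Huang. Optimal clustering with noisy queries via multi-armed bandit. arXiv:2207.05376, 2022.
\bibitem{YP} S.-Y. Yun and A.~Proutiere. Optimal cluster recovery in the labeled stochastic block model. In \emph{NIPS}, 2016.
\end{thebibliography}
\end{document}
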